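# Sharp Worst-Case Limits on Signal Recovery for Dilation-Invariant Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dilation multi-reference alignment, one observes $M$ randomly translated, randomly dilated, noisy copies of a signal. Yin, Little and Hirn estimate its bispectrum at a polynomial rate and invert it numerically. We determine how well the signal itself can be recovered in the worst case. Consider signals supported in $[-L,L]$, $L\le 1/6$, in a Sobolev ball of smoothness $s>1$ and radius $R$. The dilations are uniform and the translation law on $[-1/4,1/4]$ is arbitrary. At any fixed noise level, the minimax root mean square $L^2$ error, up to translation, is
$$(1+o(1))\,R\left(\frac{\pi L}{\log M\,\log\log M}\right)^{s}.$$
The lower bound holds even if the dilations are revealed, and the upper bound does not need their variance. We also show that the best inversion of a bispectrum and power spectrum known to accuracy $e^{-\ell}$ has worst-case error of order $\ell^{-s}$. Thus a polynomial error bound on these invariants, or on polyspectra of any bounded order, yields only $(\log M)^{-s}$. The optimal estimator uses orders that grow with $M$.

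## I. Introduction to MRA

Multi-reference alignment (MRA) asks for a signal from many noisy copies, each moved by an unobserved amount. It is a standard simplified model of cryo-electron microscopy. We work on the window $I=[-\frac12,\frac12]$ and fix $0<L\le\frac16$.

**Model 1 (Classic MRA).** A real function $f\in L^2(\mathbb R)$ supported in $[-L,L]$ is observed through
$$y_j(x)=f(x-t_j)+\varepsilon_j(x),\qquad x\in I,\quad 1\le j\le M,$$
where:

(i) the $t_j$ are independent draws from an unknown law $\rho$ on $[-\frac14,\frac14]$;

(ii) the $\varepsilon_j$ are independent Gaussian white noises of known variance $\sigma^2$, independent of the $t_j$.

One family of methods estimates the $t_j$ and then averages [1]. At high noise one instead estimates translation invariants, such as the bispectrum, and inverts them [2]. For cyclic shifts in finite dimension, generic signals need about $\sigma^6$ samples [3, 4], while signals with gaps in their spectrum need more [5]. A general theory for finite-dimensional parameters is given in [6]. On the line, compact support rules out spectral gaps, and the bispectrum determines every signal up to translation [7, 8]. These uniqueness theorems give no rate.

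Hirn and Little [9, 10] added a random change of scale.

**Model 2 (Dilation MRA).** With $f,t_j,\varepsilon_j$ as in Model 1, we observe
$$y_j(x)=h_j(x)+\varepsilon_j(x),\qquad h_j(x)=f\big((x-t_j)/a_j\big).$$
The $a_j$ are independent of each other and of everything else. They are uniform on $[a_-,a_+]$, where $a_\pm=1\pm\sqrt3\,\eta$ and $0\le\eta^2\le\frac1{12}$.

Every $h_j$ is supported in $I$, and $\eta=0$ gives Model 1.

Yin, Little and Hirn [11] remove the dilation bias from the bispectrum. For $\sigma\ge1$ and under smoothness assumptions, they obtain mean squared error $O(\eta^2/M+\sigma^4/M^{2/3})$ on a bounded frequency domain. They leave the inversion step unanalyzed and report that it increases the error. We ask what any method can guarantee for $f$ itself.

The closest results concern translations alone. Polynomial rates hold when $\rho$ is known and has polynomially decaying Fourier coefficients [12]. They also hold when $|\hat f|$ obeys a two-sided power law [13], where a variant permits zeros. Bispectrum inversion in a related detection model is analyzed in [14]. For periodic complex signals, an unknown shift law and a loss with a fixed phase normalization, Bontemps and Gadat [15] prove a squared-error lower bound of order $(\log M)^{-2s-2}$, without a matching upper bound. We know of no earlier sharp rate over a full Sobolev ball of compactly supported signals, in either model.

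We prove three results for such a ball, with smoothness $s>1$.

- Polyspectra of orders up to $k$, known to accuracy $e^{-\ell}$ with $3\le k\le\ell$, determine the signal with worst-case error of order $(\ell\log k)^{-s}$. We find the exact constant as $k\to\infty$ (Theorem 1).
- We find the minimax risk of Model 2, with its exact constant, at every fixed noise level and whenever $1\le\sigma\le M^{o(1)}$ (Theorem 2).
- This risk is attained without knowing $\eta$ (Theorem 3).

The mechanism is an uncertainty principle. The logarithmic integral limits the total decay of $\hat f$ across all octaves. A polyspectrum of order $k$ can reach a high frequency by repeated steps taken in any one of about $\log k$ octaves. The estimator can use the octave with the least decay, so the hardest signal spreads its decay evenly over them.

These are worst-case statements. The hard signals and the translation law depend on $M$, so there is no conflict with the polynomial decay that [11] observes on fixed test signals. We make no claim that our estimator is computationally efficient.

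Section II collects notation and two facts about Fourier decay. Section III treats polyspectrum inversion, Section IV treats Model 2, and Section V treats unknown $\eta$. Section VI concludes, and the Appendix proves three lemmas.

## II. Notation and preliminaries

We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ and $\operatorname{sinc}x=\sin x/x$. Fix $s>1$ and $R>0$. The signal class and the loss are
$$\mathcal F=\Big\{f\in L^2(\mathbb R)\text{ real}:\ \operatorname{supp}f\subset[-L,L],\ \tfrac1{2\pi}\textstyle\int|\omega|^{2s}|\hat f|^2\le R^2\Big\},$$
$$d(f,g)=\inf_t\|f-g(\cdot-t)\|_2 .$$
By Poincaré's inequality and interpolation, there is $A\ge1$ such that every $f\in\mathcal F$ satisfies
$$\|f\|_2,\quad |\hat f(\omega)|,\quad |\partial_\omega\hat f(\omega)|,\quad |\omega\hat f(\omega)|\ \le\ A. \tag{1}$$

The *polyspectrum of order $n$* is
$$B_nf(\omega)=\prod_{\nu=1}^n\hat f(\omega_\nu),\qquad \omega\in H_n=\{\omega\in\mathbb R^n:\omega_1+\dots+\omega_n=0\}.$$
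Since $\overline{\hat f(\omega)}=\hat f(-\omega)$, $B_2f$ is the power spectrum and $B_3f$ is the bispectrum. Let $H_n(N)=H_n\cap[-N,N]^n$.

Constants $c,C$, and those implied by $\lesssim$, may depend on $s,R,L$ and on an auxiliary $\delta\in(0,\frac12)$ when it is present.

The first lemma is a form of the classical logarithmic integral inequality [16].

**Lemma 1.** *Let $F\not\equiv0$ be the Fourier transform of an integrable function supported in $[-L',L']$. Suppose $|F|$ attains its maximum $m$ over $\mathbb R$ at $\omega_*$. Then*
$$\int_{\mathbb R}\log\frac{m}{|F(\omega_*+x)|}\,\frac{dx}{x^2}\le\pi L', \tag{2}$$
*with equality for $F=\operatorname{sinc}$ and $L'=1$. In particular, for $X,T>0$,*
$$\big|\{|x|\le X:\ |F(\omega_*+x)|<me^{-T}\}\big|\le \pi L'X^2/T. \tag{3}$$

*Proof.* Let $F_0(z)=F(\omega_*+z)/F(\omega_*)$. The functions $e^{iL'z}F_0(\pm z)$ are bounded and analytic in the upper half-plane. The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values. Adding the two inequalities at $z=iy$ gives
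$$\log|F_0(iy)F_0(-iy)|-2L'y\le\frac{2y}{\pi}\int\frac{\log|F_0(x)|}{x^2+y^2}\,dx .$$
The first term is $O(y^2)$. Divide by $2y$ and let $y\downarrow0$, using monotone convergence. Equality holds for sinc because $e^{iz}\operatorname{sinc}z$ is outer. Markov's inequality gives (3). ∎

The second lemma gives a probability density that nearly attains (2), with its decay spread evenly over a prescribed range. It refines Ingham's construction by products of sinc functions [17].

**Lemma 2.** *For each $\delta$ there are $C_\delta\ge1$ and a smooth, compactly supported probability density $b$ with the following property. Given $\Lambda\ge1$ and $0<p\le\Lambda$, put*
$$\Omega=\frac{2\Lambda\,(\log(\Lambda/p)+C_\delta)}{(1-\delta)^2\pi L},\qquad w(\omega)=\exp\big(\Lambda\min(|\omega|/\Omega,1)\big). \tag{4}$$
*Then some smooth probability density $\phi$ supported in $[-L,L]$ satisfies*
$$|\hat\phi|\le|\hat b|,\qquad w\,|\hat\phi|\le C_\delta e^{p}\,|\hat b| .$$

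*Proof.* See Appendix A. ∎

## III. Polyspectrum Inversion

We first set statistics aside. Suppose we are given functions $b_n$ with $\sup_{H_n}|b_n-B_nf|\le e^{-\ell}$ for all $n\le k$. An *inversion map* is any map from such data to $\tilde f\in L^2(\mathbb R)$. Let $E_k(\ell)$ be the infimum, over inversion maps, of the largest value of $d(\tilde f,f)$ over $f\in\mathcal F$ and admissible data.

**Theorem 1.** *For all sufficiently large $\ell$ and all $3\le k\le\ell$,*
$$c\,(\ell\log k)^{-s}\le E_k(\ell)\le C\,(\ell\log k)^{-s}.$$
*Moreover, as $k\to\infty$, uniformly in $\ell\ge k$,*
$$E_k(\ell)=(1+o(1))\,R\Big(\frac{\pi L}{2\ell\log k}\Big)^s .$$

We need three lemmas. The first builds two signals that differ in the sign of a high-frequency packet. It is an approximate, compactly supported version of the spectral gap examples in [5, 8].

**Lemma 3.** *In the setting of Lemma 2, let $\Lambda$ be large enough in terms of $\delta$. There are smooth $f_\pm\in\mathcal F$ with $\|f_\pm\|_2\le\frac12$, and a function $\Psi\ge0$ with $\|\Psi\|_\infty,\|\Psi\|_2\le1$, such that*
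$$d(f_+,f_-)\ge2(1-2\delta)R\,\Omega^{-s}, \tag{5}$$
*and, for every $n\ge1$ and $\omega\in\mathbb R^n$,*
$$\Big|\prod_\nu\hat f_+(\omega_\nu)-\prod_\nu\hat f_-(\omega_\nu)\Big|\le2e^{np-\Lambda}\,w\Big(\sum_\nu\omega_\nu\Big)\prod_\nu\Psi(\omega_\nu). \tag{6}$$

*Proof.* Let $\alpha>0$ be a small constant and set
$$f_\pm=\alpha\phi\pm v,\qquad v(x)=\beta\,\phi(x)\cos\Omega x,\qquad \beta=\frac{(1-\delta)\sqrt2\,R\,\Omega^{-s}}{\|\phi\|_2}.$$
Asymptotics are as $\Lambda\to\infty$, so $\Omega\to\infty$. We have $\|\phi\|_2\ge(2L)^{-1/2}$, and $|\hat\phi|$ is dominated by the fixed, rapidly decreasing function $|\hat b|$. Hence
$$\|v\|_2=(1-\delta+o(1))R\,\Omega^{-s},\qquad \|v'\|_2\lesssim\Omega\|v\|_2,$$
and the Sobolev seminorm of $v$ is $(1-\delta+o(1))R$. For small $\alpha$ it follows that $f_\pm\in\mathcal F$ and $\|f_\pm\|_2\le\frac12$.

*Separation.* Write $\phi^t=\phi(\cdot-t)$, and likewise for other functions. Then
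$$f_+-f_-^t=\alpha(\phi-\phi^t)+v+v^t .$$
It suffices to consider $t$ for which this has norm at most $2\|v\|_2$. For such $t$ we have $\alpha\|\phi-\phi^t\|_2\le4\|v\|_2$.

On the other hand, $\|\phi-\phi^t\|_2\ge c\min(|t|,1)$. For $|t|\le2L$ this follows from $t=\int x(\phi^t-\phi)\,dx$, and otherwise from disjointness of the supports. So $|t|\lesssim\|v\|_2\lesssim\Omega^{-s}$.

Since $s>1$, we get $\|v-v^t\|_2\le|t|\,\|v'\|_2=o(\|v\|_2)$. Also
$$|\langle\phi-\phi^t,v\rangle|\le|t|\int|\omega\hat b(\omega)|\,|\hat v(\omega)|\,d\omega=o(\|v\|_2^2).$$
Thus $\langle f_+-f_-^t,v\rangle=(2+o(1))\|v\|_2^2$, which proves (5).

*Products.* Put $c_0=\alpha$ and $c_{\pm1}=\beta/2$. The difference in (6) equals
$$2\sum_{u}\prod_\nu c_{u_\nu}\hat\phi(\omega_\nu-u_\nu\Omega),$$
summed over $u\in\{-1,0,1\}^n$ with $\sum u_\nu$ odd. The weight $w$ is even and submultiplicative, and $\sum u_\nu\ne0$. Therefore
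$$e^\Lambda=w\Big(\Omega\sum_\nu u_\nu\Big)\le w\Big(\sum_\nu\omega_\nu\Big)\prod_\nu w(\omega_\nu-u_\nu\Omega).$$
Lemma 2 now gives (6) with $\Psi=C_\delta\sum_{u=-1}^1c_u|\hat b(\cdot-u\Omega)|$. Both norms of $\Psi$ are at most $1$ when $\alpha$ is small and $\Omega$ is large. ∎

The next lemma inverts a bispectrum when the Fourier transform is bounded below at most frequencies of a band. Its proof adapts the self-correction argument of Blum, Luby and Rubinfeld [18].

**Lemma 4.** *Let $F,G:\mathbb R\to\mathbb C$ be bounded by $A'$ and $A'$-Lipschitz. Let $D\ge1$, $0<\gamma\le1$ and $\epsilon>0$. Suppose that $|F|\ge\gamma$ on $[-3D,3D]$ outside a set of measure at most $D/4$. Suppose also that, whenever $\xi,\zeta,\xi+\zeta\in[-3D,3D]$,*
$$\big||F(\xi)|^2-|G(\xi)|^2\big|\le\epsilon,\qquad \big|F(\xi)F(\zeta)\overline{F(\xi+\zeta)}-G(\xi)G(\zeta)\overline{G(\xi+\zeta)}\big|\le\epsilon .$$
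*Then there is $t\in\mathbb R$ with*
$$|G(\omega)-e^{-i\omega t}F(\omega)|\le C_{A'}D\sqrt\epsilon/\gamma^4\qquad(|\omega|\le D).$$

*Proof.* See Appendix B. ∎

**Lemma 5.** *Let $\ell$ be large and $N=\ell^{s+2}$. Suppose $f,g\in\mathcal F$ satisfy $|B_nf-B_ng|\le3e^{-\ell}$ on $H_n(N)$ for all $n\le k$. Then there is $t$ with*
$$|\hat g(\omega)-e^{-i\omega t}\hat f(\omega)|\le3\ell^{-s-1}\qquad(|\omega|\le\Omega) \tag{7}$$
*in each of the following cases:*

*(a) $k=3$ and $\Omega=c\ell$, for a suitable $c>0$;*

*(b) $k_0(\delta)\le k\le\ell$ and $\Omega=(1-\delta)\,2\ell\log k/(\pi L)$.*

*Proof.* Write $F=\hat f$ and $G=\hat g$. If $|F|\le\ell^{-s-1}$ on $[-\Omega,\Omega]$, the power spectra give (7) with $t=0$. So assume that $|F(\omega_1)|>\ell^{-s-1}$ for some $|\omega_1|\le\Omega$.

(a) Put $D=\Omega$ and $r=\lceil s\rceil+2$, and let
$$F_1(\omega)=F(\omega)\operatorname{sinc}^r(\omega-\omega_1).$$
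For $|\omega-\omega_1|\ge D$ we have $|F_1(\omega)|\le AD^{-r}<\ell^{-s-1}$. Thus the maximum of $|F_1|$ exceeds $\ell^{-s-1}$ and is attained in $[-2D,2D]$.

Apply (3) to $F_1$ with $L'=L+r$, $X=5D$ and $T=100\pi L'D$. Since $|F|\ge|F_1|$, Lemma 4 applies to $F,G$ with $\gamma=\ell^{-s-1}e^{-T}$. Choose $c$ so that $T=\ell/20$. The resulting error is $e^{-(3/10+o(1))\ell}$, which proves (7).

(b) Here $o(1)$ refers to $k\to\infty$, uniformly in $\ell\ge k$. Let $m=|F(\omega_*)|$ be the maximum of $|F|$. Then $m>\ell^{-s-1}$, and (1) gives $|\omega_*|\le A\ell^{s+1}$. All frequencies used below therefore lie in $[-N,N]$.

*Step 1: phases near $\omega_*$.* Define
$$U(x)=F(\omega_*+x)\overline{F(\omega_*)},\qquad V(x)=G(\omega_*+x)\overline{G(\omega_*)} .$$
The quantities $|U(\xi)|^2$ and $U(\xi)U(\zeta)\overline{U(\xi+\zeta)}$ are values of $B_4f$ and $B_6f$. The same holds for $V$ and $g$. Set
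$$T=\frac{\delta\ell}{20},\qquad D=\frac{T}{36\pi L},\qquad \gamma=\ell^{-2s-2}e^{-T}.$$
By (3), $|U|\ge\gamma$ on $[-3D,3D]$ outside a set of measure at most $D/4$. Lemma 4 provides $t$ such that
$$\Big|\frac{V(x)}{e^{-ixt}U(x)}-1\Big|\le\frac{CDe^{-\ell/2}}{\gamma^5}\le e^{-\ell/3}\quad\text{whenever } |x|\le D,\ |U(x)|\ge\gamma. \tag{8}$$

*Step 2: a step with little decay.* Put
$$k'=\min\Big(k,\frac{\ell}{\log^2\ell}\Big),\qquad D_0=\frac{4\Omega}{k'},\qquad \kappa=\frac{\pi L}{2\log(D/D_0)} .$$
Then $\log(D/D_0)=(1+o(1))\log k$, so $\kappa\Omega=(1-\delta+o(1))\ell$. There is $\Delta$ with
$$D_0\le|\Delta|\le D,\qquad |U(\Delta)|\ge m^2e^{-\kappa|\Delta|}.$$
Otherwise the integral in (2) would exceed $2\kappa\log(D/D_0)=\pi L$. Since $\kappa=o(1)$, we also have $|U(\Delta)|\ge\gamma$.

*Step 3: repeating the step.* As $f$ and $g$ are real, it suffices to treat $|\omega|\le\Omega$ with the sign of $\Delta$. Let $j=\lfloor\omega/\Delta\rfloor\le k'/4$. Write
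$$\omega=j\Delta+r_1+r_2,\qquad |r_1|,|r_2|\le D,\qquad |U(r_1)|,|U(r_2)|\ge\gamma .$$
This is possible because $r_1$ ranges over an interval of length at least $D$, and the last two conditions exclude measure at most $D/2$. Define
$$X_f=U(\Delta)^jU(r_1)U(r_2),\qquad X_g=V(\Delta)^jV(r_1)V(r_2).$$
Then $X_f\overline{F(\omega)}$ is a value of $B_{2j+5}f$, and $2j+5\le k$. Consequently
$$\big|X_f\overline{F(\omega)}-X_g\overline{G(\omega)}\big|\le3e^{-\ell}. \tag{9}$$
By (8), $X_g=e^{-i\omega t}X_f\,(1+O(ke^{-\ell/3}))$. Since $m^{2j}\ge\ell^{-(s+1)k'/2}=e^{-o(\ell)}$,
$$|X_f|\ge m^{2j}e^{-\kappa\Omega}\gamma^2\ge e^{-(1-\delta/2)\ell}.$$
Dividing (9) by $X_f$ gives
$$|G(\omega)-e^{-i\omega t}F(\omega)|\lesssim e^{-\delta\ell/2}+ke^{-\ell/3},$$
which implies (7). ∎

*Proof of Theorem 1.* For the lower bounds, apply Lemma 3 with $\Lambda=(1+\delta)\ell$ and $p=\delta\ell/k$. On $H_n$ the factor $w(\sum\omega_\nu)$ equals $1$. So (6) gives $|B_nf_+-B_nf_-|\le2e^{-\ell}$ for $n\le k$.

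The averages $\frac12(B_nf_++B_nf_-)$ are therefore admissible data for both signals. By (4) and (5),
$$E_k(\ell)\ge(1-2\delta)R\left(\frac{(1-\delta)^2\pi L}{2(1+\delta)\ell\,(\log k+C)}\right)^{s}.$$
Fixing $\delta$ gives the first lower bound. Letting $k\to\infty$ and then $\delta\to0$ gives the second.

For the upper bounds, fix a sequence that is dense in $\mathcal F$ in the $L^1$ norm. Select its first member $g$ satisfying
$$|B_ng-b_n|\le2e^{-\ell}\quad\text{on }H_n(\ell^{s+2})\text{ for all }n\le k,$$
and take $g=0$ if there is none. For admissible data such a member exists. Output the function $\tilde f$ whose Fourier transform is $\hat g\,\mathbf 1_{[-\Omega,\Omega]}$, with $\Omega$ from Lemma 5. By (7) and the Sobolev bound,
$$d(\tilde f,f)^2\le\frac{9\Omega}{\pi}\,\ell^{-2s-2}+R^2\Omega^{-2s}=(1+o(1))R^2\Omega^{-2s}, \tag{10}$$
because $\Omega\lesssim\ell\log\ell$. Case (a) covers bounded $k$, and case (b) covers large $k$. Letting $\delta\to0$ gives the constant. ∎

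**Remark 1.** On a fixed bounded domain, uniform closeness implies closeness in $L^2$. Hence an $L^2$ error bound of size $M^{-c}$ for the bispectrum, as in [11], cannot by itself be converted into a signal error below order $(\log M)^{-s}$ over $\mathcal F$. This holds for every inversion algorithm and every exponent $c$.

## IV. Hidden Signal Recovery for Model 2

To apply Theorem 1 we must estimate polyspectra of growing order. We extend the two corrections of [10, 11], for noise and for dilation, to every order.

Let $\varepsilon'$ be an independent copy of the noise, and let $\mathbb E'$ average over $\varepsilon'$ only. For $\omega\in\mathbb R^n$ define
$$T_n(y;\omega)=\mathbb E'\prod_{\nu=1}^n\big(\hat y(\omega_\nu)+i\hat\varepsilon'(\omega_\nu)\big),\qquad \tilde g_n(\omega)=\frac1M\sum_{j=1}^MT_n(y_j;\omega).$$
The Wick product $T_n$ is an explicit polynomial in the values $\hat y(\omega_\nu)$.

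Put $\mathcal D_n=n+1+\omega\cdot\nabla$ and $C_0=a_-/a_+$. For $\eta>0$ define
$$(\mathcal U_\eta G)(\omega)=\frac{a_+-a_-}{a_+^{n+1}}\sum_{r\ge0}C_0^{r(n+1)}\,(\mathcal D_nG)\big(C_0^r\omega/a_+\big),$$
and let $\mathcal U_0$ be the identity.

**Lemma 6.** *Let $\sigma\ge1$, $M\ge16$, $n\le\log M$ and $1\le N\le(\log M)^{s+2}$. Uniformly in $f\in\mathcal F$, $\rho$ and $\eta$,*
$$\mathbb E\sup_{H_n(N)}|\mathcal U_\eta\tilde g_n-B_nf|\le(\sigma\log M)^{Cn}M^{-1/2}.$$

*Proof.* The process $\hat\varepsilon+i\hat\varepsilon'$ is centered Gaussian, and any product of two of its values has mean zero. By Isserlis' formula, so does every nonempty product. Thus $\mathbb E[T_n(y_j;\omega)\mid h_j]=\prod_\nu\hat h_j(\omega_\nu)$. On $H_n$ the translation cancels, leaving
$$\mathbb E\,\tilde g_n(\omega)=g_{n,\eta}(\omega):=\mathbb E\big[a^nB_nf(a\omega)\big].$$

We have the identity
$$\mathcal D_n\big[a^nB_nf(a\omega)\big]=\partial_a\big[a^{n+1}B_nf(a\omega)\big]. \tag{11}$$
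Averaging over $a$ gives
$$(a_+-a_-)\,\mathcal D_ng_{n,\eta}(\omega)=a_+^{n+1}B_nf(a_+\omega)-a_-^{n+1}B_nf(a_-\omega).$$
The series defining $\mathcal U_\eta g_{n,\eta}$ therefore telescopes to $B_nf$. Its coefficients sum to at most $(a_+-a_-)/(a_+(1-C_0))=1$, so
$$\sup_{H_n(N)}|\mathcal U_\eta G|\le\sup_{H_n(N)}|\mathcal D_nG| . \tag{12}$$
For $\eta=0$, (12) follows from $G(\omega)=\int_0^1u^n(\mathcal D_nG)(u\omega)\,du$.

It remains to bound $Z=\tilde g_n-\mathbb E\tilde g_n$. Differentiating a Fourier integral over $I$ inserts a factor $-ix$, with $|x|\le\frac12$. So each factor in $T_n$, and each of its derivatives, has $L^{2n}$ norm at most $C\sigma\sqrt n$. By Hölder's inequality and independence, every partial derivative $\partial Z$, including $Z$ itself, satisfies
$$\mathbb E|\partial Z(\omega)|\le(C\sigma\sqrt n)^nM^{-1/2}\qquad(\omega\in\mathbb R^n). \tag{13}$$
On $[-N,N]$ one has $\sup|G|\le\int|G|+\int|G'|$. Applying this in each coordinate bounds $\mathbb E\sup_{[-N,N]^n}|\partial Z|$ by $(4N)^n$ times the right side of (13). Hence
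$$\mathbb E\sup_{H_n(N)}|\mathcal D_nZ|\le3nN(4N)^n(C\sigma\sqrt n)^nM^{-1/2}, \tag{14}$$
and (12) finishes the proof. ∎

For the lower bound we use the standard comparison of Gaussian mixtures through their moments, as in [5].

**Lemma 7.** *Let $\sigma\ge1$, and let $\mu_\pm$ be laws on the unit ball of $L^2(I)$ with*
$$\|\mathbb E_{\mu_+}h^{\otimes n}-\mathbb E_{\mu_-}h^{\otimes n}\|_2\le\epsilon r^n\qquad(n\ge1).$$
*Then the corresponding laws $P_\pm$ of $h+\varepsilon$ satisfy*
$$\chi^2(P_+\|P_-)\le2\epsilon^2\exp\big((r+1)^2/\sigma^2\big).$$

*Proof.* See Appendix C. ∎

We can now state the main result. Let
$$\mathcal R=\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ \rho}\ \mathbb E\,d(\tilde f,f)^2,$$
where the infimum is over all estimators in Model 2 and $\eta$ is known.

**Theorem 2.** *Fix $s>1$, $R>0$ and $0<L\le\frac16$. For $\sigma\ge1$ and $M\ge16$, put*
$$K=\frac{\log M}{\log(\sigma\log M)} .$$
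*As $K\to\infty$, uniformly in $\sigma$ and $\eta$,*
$$\mathcal R=(1+o(1))\,R^2\Big(\frac{\pi L}{\log M\,\log K}\Big)^{2s}. \tag{15}$$
*The lower bound remains valid if $\rho$ and all the $a_j$ are revealed, and for every dilation law on $[\frac12,\frac32]$.*

*Proof.* Note that $K\to\infty$ forces $M\to\infty$, and that $\sigma\log M=M^{1/K}$.

*Upper bound.* Take
$$k=\lfloor K/\log K\rfloor,\qquad \ell=(\tfrac12-\delta)\log M .$$
Then $k\le\ell$, $\log k\sim\log K$ and $(\sigma\log M)^{Ck}=M^{o(1)}$.

By Lemma 6 and Markov's inequality, with probability at least $1-M^{-\delta+o(1)}$, the functions $b_n=\mathcal U_\eta\tilde g_n$ are within $e^{-\ell}$ of $B_nf$ on $H_n(\ell^{s+2})$ for all $n\le k$. The inversion map in the proof of Theorem 1 uses only these frequencies. On this event it satisfies (10) with
$$\Omega=(1-\delta)(1-2\delta)\frac{\log M\,\log k}{\pi L}.$$
Off this event its error is at most $2A$, which contributes negligibly to the risk. Now let $\delta\to0$.

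*Lower bound.* Apply Lemma 3 with
$$\Lambda=\tfrac12(1+\delta)\log M,\qquad p=\tfrac14\log(\sigma\log M).$$
Then $\Lambda/p=2(1+\delta)K$, so (4) gives
$$\Omega=(1+o(1))\frac{1+\delta}{(1-\delta)^2}\,\frac{\log M\,\log K}{\pi L}. \tag{16}$$
For both signals use the translation density $\rho(t)=\frac23\phi(\frac23t)$. It is supported in $[-\frac14,\frac14]$ because $L\le\frac16$.

Condition on a dilation $a\in[\frac12,\frac32]$. The noiseless observation $h$ lies in the unit ball, and its $n$th moment has Fourier transform
$$\hat\phi\Big(\tfrac32\sum_\nu\omega_\nu\Big)\prod_\nu a\hat f_\pm(a\omega_\nu).$$
Since $w$ is nondecreasing in $|\omega|$, Lemma 2 gives $w(a\xi)|\hat\phi(\frac32\xi)|\le C_\delta e^p$ for all $\xi$. By (6), the two transforms differ by at most
$$2C_\delta e^{p-\Lambda}\prod_\nu ae^p\,\Psi(a\omega_\nu).$$
By Plancherel's theorem, Lemma 7 applies with $\epsilon=2C_\delta e^{p-\Lambda}$ and $r=e^p$. Here $e^p=M^{o(1)}$ and $(r+1)^2/\sigma^2\le4\sqrt{\log M}$. Thus, uniformly in $a$,
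$$\chi^2(P_+\|P_-)\le M^{-1-\delta+o(1)} .$$

The Kullback–Leibler divergence between the two laws of $(a_j,y_j)_{j\le M}$ is therefore at most $M^{-\delta+o(1)}$. By Pinsker's inequality, their total variation distance tends to zero. Every $\tilde f$ satisfies
$$d(\tilde f,f_+)^2+d(\tilde f,f_-)^2\ge\tfrac12d(f_+,f_-)^2 .$$
So one of the two risks is at least $(\frac14-o(1))\,d(f_+,f_-)^2$. Insert (5) and (16), and let $\delta\to0$. ∎

**Remark 2.** For fixed $\sigma$ we have $\log K\sim\log\log M$. Rescaling the observations extends this case to every fixed $\sigma>0$ and gives the formula in the abstract. Equivalently, the number of samples needed for root mean square error $R\,\Omega^{-s}$ is
$$\exp\Big((1+o(1))\,\frac{\pi L\,\Omega}{\log\Omega}\Big),\qquad\Omega\to\infty .$$

**Remark 3.** At fixed $\sigma$, Lemmas 5(a) and 6 show that the unbiased bispectrum and power spectrum attain error $O((\log M)^{-s})$. By Theorem 1, no polynomial error bound on polyspectra of bounded order guarantees a better rate. Such guarantees miss the minimax rate by a factor $(\log\log M)^s$.

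## V. Unknown Dilation Variance

The operator $\mathcal U_\eta$ depends on $\eta$, which [10, 11] estimate by nonconvex optimization. Two scalar invariants suffice for our purpose.

**Theorem 3.** *Under the assumptions of Theorem 2, the upper bound in (15) is attained, uniformly in $\eta$, by an estimator that does not use $\eta$.*

*Proof.* Keep $\delta,k,\ell$ from the upper bound above, and let $N=\ell^{s+2}$. Fix an odd integer $q\ge2/\delta$ and put $J(h)=\int|\hat h|^{q+1}$. Then $J(h_j)=a_j^qJ(f)$. Hence $\theta_1=\mathbb EJ(h_j)$ and $\theta_2=\mathbb EJ(h_j)^2$ satisfy $\theta_2=\Phi(\eta)\theta_1^2$, where
$$\Phi(\eta)=\frac{\mathbb Ea^{2q}}{(\mathbb Ea^q)^2}=\frac{(q+1)^2}{2q+1}\Big(1-\frac{\sinh^2qu}{\sinh^2(q+1)u}\Big),\qquad u=\operatorname{artanh}(\sqrt3\,\eta).$$
On bounded subsets of $[0,\infty)$, the derivative of $x\coth x$ is at least $cx$. It follows that $d\Phi/du\ge cu$, and so
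$$|\Phi(\eta)-\Phi(\eta')|\ge c\,|\eta^2-\eta'^2| .$$

The products $|\hat h(\omega)|^{q+1}$ and $|\hat h(\omega)\hat h(\omega')|^{q+1}$ are values of $B_{q+1}h$ and $B_{2q+2}h$. Define $\tilde\theta_1,\tilde\theta_2$ by integrating the corresponding values of $\tilde g_{q+1},\tilde g_{2q+2}$ over $|\omega|,|\omega'|\le M^{\delta/4}$.

By (1), truncation causes a bias of $O(M^{-1/2})$. By (13), both total errors are at most $M^{-1/2+3\delta/4}$ with probability at least $1-M^{-\delta/4+o(1)}$. By (14), with probability of the same form, the same bound holds for $|\mathcal D_nZ|$ on $H_n(N)$ for all $n\le k$. We work on these events.

Let $\tilde\eta$ be the smallest minimizer of $|\tilde\theta_2-\Phi(\eta')\tilde\theta_1^2|$ over $\eta'\in[0,12^{-1/2}]$. Then
$$|\tilde\eta^2-\eta^2|\,\theta_1^2\lesssim M^{-1/2+3\delta/4}.$$
Run the estimator of Theorem 2 with $b_n=\mathcal U_{\tilde\eta}\tilde g_n$. Put $m=\|\hat f\|_\infty$, and recall Bernstein's inequality $|\partial_\omega\hat f|\le Lm$.

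Suppose first that $m\ge\ell^{-2s-2}$. Then $\theta_1\ge cm^{q+1}=M^{-o(1)}$. By (11) and the symmetry of $a$ about $1$, the function $\mathcal D_ng_{n,\eta}$ is Lipschitz in $\eta^2$ on $H_n(N)$, with constant at most
$$\sup_{a\in[1/2,3/2],\ \omega\in H_n(N)}\big|\partial_a^3[a^{n+1}B_nf(a\omega)]\big|\le C^n(nN)^3=M^{o(1)}.$$
Since $b_n-B_nf=\mathcal U_{\tilde\eta}(Z+g_{n,\eta}-g_{n,\tilde\eta})$, inequality (12) gives $|b_n-B_nf|\le e^{-\ell}$ on $H_n(N)$. So (10) holds.

Suppose instead that $m<\ell^{-2s-2}$. Then (12) gives $|b_2|\le CNm^2+e^{-\ell}$ on $H_2(N)$. Thus both $|\hat f|$ and the selected $|\hat g|$ are at most $\ell^{-s-1}$ on $[-\Omega,\Omega]$, and (10) holds again.

The exceptional events contribute negligibly. Let $\delta\to0$. ∎

## VI. Conclusion

Over a compactly supported Sobolev ball with $s>1$, the polynomial rate for the bispectrum does not carry over to the signal. The best possible error is logarithmic, and its constant is set by the logarithmic integral. Uniform dilations, even of unknown variance, do not change that constant.

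We have not determined the rate for $s\le1$, where the separation in Lemma 3 fails. Other open problems are the exact constant for the bispectrum alone, a matching upper bound for nonuniform dilation laws, and an efficient algorithm attaining (15).

## Appendix

### A. Proof of Lemma 2

Let $G(u)=\log|\operatorname{sinc}(1/u)|\le0$. The equality case of (2) gives $\int_0^\infty G=-\pi/2$. Put $\vartheta=(1-\delta)\pi/2$, and choose $Q\ge1$ so large that
$$\int_{1/Q}^Q\max(G(u),-Q)\,du<-\vartheta .$$
The integrand is continuous. By convergence of Riemann sums, there is $y_0$ such that
$$\sum_{y/Q<\nu\le Qy}\log|\operatorname{sinc}(y/\nu)|\le-\vartheta y\qquad(y\ge y_0). \tag{17}$$

Set $\nu_0=\lfloor p/(2Q)\rfloor$ and $\nu_1=\lceil12Q\Lambda\rceil$, and let
$$\Pi(y)=\prod_{\nu_0<\nu\le\nu_1}|\operatorname{sinc}(y/\nu)| .$$
We claim that
$$\Pi(y)\le\exp\big(2y_0+p-\min(\vartheta y,\Lambda)\big)\qquad(y\ge0). \tag{18}$$
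There are three cases.

- If $y\le\max(y_0,Q\nu_0)$, then $\vartheta y\le2y_0+p$, and the claim follows from $\Pi\le1$.
- If $\max(y_0,Q\nu_0)<y\le\nu_1/Q$, the product contains every factor in (17), and the other factors are at most $1$.
- If $y>\nu_1/Q$, each factor with $\nu_0<\nu\le4\Lambda$ is at most $\nu/y\le\frac13$. There are at least $\Lambda$ such factors.

Choose $C_\delta\ge\max(e^{2y_0},1+\log(26Q^2))$. Then
$$\sum_{\nu_0<\nu\le\nu_1}\frac1\nu\le1+\log\frac{\nu_1}{\nu_0+1}\le\log\frac\Lambda p+C_\delta .$$
Put $c_*=(1-\delta)L/(\log(\Lambda/p)+C_\delta)$, so that $\Omega=\Lambda/(\vartheta c_*)$.

Fix a smooth probability density $b$ supported in $[-\delta L,\delta L]$. Let $\phi$ be the convolution of $b$ with the uniform densities on $[-c_*/\nu,c_*/\nu]$ for $\nu_0<\nu\le\nu_1$. Then $\phi$ is supported in $[-L,L]$, and $|\hat\phi(\omega)|=|\hat b(\omega)|\,\Pi(c_*|\omega|)$. Both conclusions follow from $\Pi\le1$ and (18). ∎

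### B. Proof of Lemma 4

We may assume $\epsilon\le\gamma^2/2$, since otherwise the conclusion is trivial. Write $x\approx y$ for $|x-y|\le C_{A'}\epsilon/\gamma^4$.

Let $S=\{\xi\in[-3D,3D]:|F(\xi)|\ge\gamma\}$. On $S$ we have $|G|\ge\gamma/2$, and the phase $\theta=(G/F)/|G/F|$ satisfies $|G-\theta F|\le\epsilon/\gamma$. Substituting this into the bispectrum hypothesis gives
$$\theta(\xi)\theta(\zeta)\approx\theta(\xi+\zeta)\qquad(\xi,\zeta,\xi+\zeta\in S). \tag{19}$$

For $|\omega|\le D$, call $\xi\in[-D,D]$ *admissible for $\omega$* if $\xi,\xi+\omega\in S$. Choose one such $\xi$ and set
$$\lambda(\omega)=\theta(\xi+\omega)/\theta(\xi).$$

*The choice matters only up to $\approx$.* Given admissible $\xi,\xi'$, pick $\zeta\in[-D,D]$ with
$$\zeta,\quad\zeta+\omega,\quad\xi+\zeta+\omega,\quad\xi'+\zeta+\omega\ \in S .$$
These conditions exclude measure at most $D$. By (19),
$$\theta(\xi+\omega)\theta(\zeta)\approx\theta(\xi+\zeta+\omega)\approx\theta(\xi)\theta(\zeta+\omega),$$
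and likewise for $\xi'$. So both ratios are $\approx\theta(\zeta+\omega)/\theta(\zeta)$.

*The function $\lambda$ is nearly multiplicative.* Suppose $|\omega|,|\omega'|,|\omega+\omega'|\le D$. Choose $\xi$ with $\xi,\xi+\omega\in[-D,D]\cap S$ and $\xi+\omega+\omega'\in S$. The available interval has length at least $D$, and at most $3D/4$ of it is excluded. Using this $\xi$ gives
$$\lambda(\omega+\omega')\approx\lambda(\omega)\lambda(\omega'). \tag{20}$$

*It relates $G$ to $F$.* Apply the bispectrum hypothesis at $(\omega,\xi)$ with $\xi$ admissible, and divide by $F(\xi)\overline{F(\xi+\omega)}$. This gives $G(\omega)\approx\lambda(\omega)F(\omega)$ for all $|\omega|\le D$.

*It is nearly a character.* Put $h=\sqrt\epsilon$. The Lipschitz bounds give $|\lambda(r)-1|\le C_{A'}h/\gamma$ for $0\le r\le h$. Define $t$ by $\lambda(h)=e^{-iht}$ and $|ht|\le\pi$, so that $|ht|\le C_{A'}h/\gamma$.

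Write $\omega=nh+r$ with $n\in\mathbb Z$ and $0\le r<h$. Applying (20) $|n|\le D/h+1$ times yields
$$|\lambda(\omega)-e^{-i\omega t}|\le C_{A'}\Big(\frac Dh\cdot\frac{\epsilon}{\gamma^4}+\frac h\gamma\Big)\le C_{A'}\frac{D\sqrt\epsilon}{\gamma^4}.$$
Together with $G\approx\lambda F$, this proves the lemma. ∎

### C. Proof of Lemma 7

Let $\bar h=\mathbb E_{\mu_-}h$, and take the law of $\bar h+\varepsilon$ as reference measure. Under it, let $\xi=(y-\bar h)/\sigma$, a standard white noise. The likelihood ratio of $h+\varepsilon$ is
$$\mathcal L_h=\exp\Big(\frac{\langle h-\bar h,\xi\rangle}{\sigma}-\frac{\|h-\bar h\|_2^2}{2\sigma^2}\Big),$$
and
$$\mathbb E[\mathcal L_h\mathcal L_{h'}]=\exp\big(\langle h-\bar h,h'-\bar h\rangle/\sigma^2\big).$$
Put $\mathcal L_\pm=\int\mathcal L_h\,d\mu_\pm(h)$. Jensen's inequality gives $\mathcal L_-\ge e^{-1/2}$. Expanding the exponential,
$$\chi^2(P_+\|P_-)\le e^{1/2}\,\mathbb E(\mathcal L_+-\mathcal L_-)^2=e^{1/2}\sum_{n\ge1}\frac{\|\mathbb E_{\mu_+}(h-\bar h)^{\otimes n}-\mathbb E_{\mu_-}(h-\bar h)^{\otimes n}\|_2^2}{n!\,\sigma^{2n}} .$$
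By the binomial expansion and $\|\bar h\|_2\le1$, the norm in the $n$th term is at most $\epsilon(r+1)^n$. Summing the series proves the lemma. ∎
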